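# A Short Proof of the Integrality Gap Bound under Minimum Dwell Time Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** Zeile, Robuschi and Sager proved that a relaxed control with $n\ge2$ modes can be rounded to a binary control that obeys minimum up and down times $C_U,C_D$ and has accumulated deviation at most $\frac{2n-3}{2n-2}(\max\{C_U,C_D\}+\bar\Delta)$. Here $\bar\Delta$ is the largest step of an arbitrary time grid. We prove this bound by checking that one scalar inequality survives each rounding step. The same quantity yields their second bound, which is tailored to minimum down times. We also verify that the first bound is tight in the worst case over grids if $C_U\ge C_D$ and the minimum up time also applies to the initial mode.

**Keywords** Mixed-integer optimal control · combinatorial integral approximation · minimum dwell time constraints · chairman assignment problem

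**Mathematics Subject Classification** 49M25 · 90C11 · 11K38

## 1 Introduction

We consider the rounding step in the optimal control of a system with $n\ge2$ modes, exactly one of which is active at any time. A relaxed solution assigns to mode $i$ a share $a_{i,j}$ of the $j$th grid interval, whose length is $\Delta_j\le\bar\Delta$. These shares are to be replaced by binary values $w_{i,j}$ with a small *integrality gap*

$$
\theta(\mathbf w):=\max_{i,k}\Big|\sum_{j=1}^{k}(a_{i,j}-w_{i,j})\Delta_j\Big| .
$$

This is the *combinatorial integral approximation* (CIA) problem [5]. Minimum dwell time (MDT) constraints add a minimum up time $C_U$ and a minimum down time $C_D$ for each mode. The main result of Zeile, Robuschi and Sager [7] is that the optimal gap $\theta^\star$ under these constraints satisfies

$$
\theta^\star\le\kappa\,\big(\max\{C_U,C_D\}+\bar\Delta\big),\qquad \kappa:=\frac{2n-3}{2n-2}. \tag{1.1}
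$$

### 1.1 Related work

On an equidistant grid and without dwell times, the CIA problem is the *chairman assignment problem*. There the sharp constant $\kappa$ is due to Meijer and Tijdeman [4, 6], and Tijdeman attains it with an earliest deadline rule. For arbitrary grids without dwell times, Jung's next forced rounding [2] achieves the constant 1.

The bound (1.1) is obtained in [7] from *dwell time next forced rounding* (DNFR), which applies an earliest deadline rule to blocks of intervals. The difficulty is that these blocks have unequal lengths. Liu and Reis [3] later proved the same rounding bound for unequal lengths under the name *weighted chairman assignment*.

### 1.2 Known proofs of the rounding bound

The proof in [7, Appendix A] argues by contradiction and uses four auxiliary lemmas. The proof of Liu and Reis is the simplest we know for unequal lengths. It also starts from a violation of the bound. It then selects a critical earlier time, proves five claims about this time and an associated set of modes, and combines them in a final chain of estimates [3, Lemma 8 and Claims 9–13].

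For equal lengths and the constant 1, Angel, Holroyd, Martin and Propp [1] give a direct induction. They fix a horizon and show that the number of activations needed before it never exceeds the number of remaining steps. As noted in [3], this approach relies on integer increments. Indeed, assigning a short block need not lower their count.

### 1.3 Contribution

We give a direct induction for unequal lengths with the sharp constant. The rounding rule is that of [6, 7], and the pattern of the induction, a fixed horizon and two cases, is taken from [1].

The new ingredient is the invariant. We scale the longest block to length 1, shift the outstanding demand of each mode by $1-\kappa$, and *add up only those shifted demands that exceed 1*. This sum never exceeds the remaining time by more than 1. The cut-off has two effects:

1. Serving a counted mode lowers the sum by at least the block length, whatever that length is.
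2. When no time remains, the sum is at most 1 and must therefore be empty. This is the desired bound.

No critical time has to be found, and no earlier activation has to be traced. The argument applies to DNFR itself, with arbitrary tie-breaking. The same sum also handles the down time variant of DNFR, which is not treated in [3]. We thus recover Theorems 1 and 2 and Propositions 1 and 3 of [7]. Our proofs use no cited result.

### 1.4 Outline

Section 2 states the problem and Section 3 the rounding scheme. Section 4 proves (1.1) and discusses its tightness, and Section 5 concludes. The down time variant, which is not needed for (1.1), is analyzed in Appendix A.

### 1.5 Notations

We write $[n]:=\{1,\dots,n\}$ and refer to the modes $i\in[n]$ as controls. Empty sums are zero. The time horizon starts at $t_0=0$.

## 2 Combinatorial Integral Approximation with Dwell Time Constraints

Fix a grid $0=t_0<\dots<t_N=t_f$, with $\Delta_j:=t_j-t_{j-1}$ and $\bar\Delta:=\max_j\Delta_j$.

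**Definition 1 (Relaxed and binary controls)** *Let $A$ be the set of matrices in $[0,1]^{n\times N}$ whose columns sum to one, and let $W:=A\cap\{0,1\}^{n\times N}$. For $\mathbf a\in A$ put $\alpha_i(t):=a_{i,j}$ on $[t_{j-1},t_j)$. For $\mathbf w\in W$, control $i$ is active on $[t_{j-1},t_j)$ if $w_{i,j}=1$.*

**Definition 2 (MDT feasibility)** *Let $C_U,C_D\ge0$. We call $\mathbf w\in W$ feasible if*

- *a control switched on at $t_k$ is active throughout $[t_k,t_k+C_U)\cap[0,t_f)$, and*
- *a control switched off at $t_k$ is inactive throughout $[t_k,t_k+C_D)\cap[0,t_f)$.*

*The initial control counts as switched on at $t_0$. For given $\mathbf a\in A$, we denote by $\theta^\star$ the minimum of $\theta(\mathbf w)$ over all feasible $\mathbf w$.*

For $k\ge1$ these are the constraints (2.1) and (2.2) of [7]. Including $t_0$ only makes the upper bounds stronger. Its role for tightness is explained in Remark 2.

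## 3 Dwell Time Next Forced Rounding

**Definition 3 (Dwell time blocks)** *Let $C_1\ge0$ and $\tau_0:=0$. Given $\tau_{b-1}<t_f$, let $\tau_b$ be the first later grid point with $\tau_b\ge\tau_{b-1}+C_1$, or $t_f$ if there is none. The recursion ends with $\tau_B=t_f$. Block $b\in[B]$ is the interval $[\tau_{b-1},\tau_b)$. Its length is $L_b$, and $\overline L:=\max_bL_b$.*

The grid point preceding $\tau_b$ is at most $\tau_{b-1}+C_1$. Hence

$$
\overline L\le C_1+\bar\Delta,\qquad\text{and}\qquad L_b\ge C_1\quad\text{for } b<B. \tag{3.1}
$$

The scheme activates a single control $s_b$ on each block $b$.

**Definition 4 (Accumulated controls and deviations)** *We set*

$$
P_{i,b}:=\int_0^{\tau_b}\alpha_i(t)\,\mathrm dt,\qquad Q_{i,b}:=\sum_{k\le b,\ s_k=i}L_k,
$$

$$
\Theta_{i,b}:=P_{i,b}-Q_{i,b},\qquad \Gamma_{i,b}:=P_{i,b}-Q_{i,b-1}.
$$

Both $P_{i,b}$ and $Q_{i,b}$ are nondecreasing in $b$, and both sum to $\tau_b$ over $i$. We have $\Theta_{i,b}=\Gamma_{i,b}-L_b$ for $i=s_b$, and $\Theta_{i,b}=\Gamma_{i,b}$ otherwise.

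Within a block, the deviation of the active control is nonincreasing and all other deviations are nondecreasing. Extreme values therefore occur at block ends:

$$
\theta(\mathbf w)=\max_{i,b}|\Theta_{i,b}|. \tag{3.2}
$$

**Definition 5 (Available controls and deadlines)** *Let $C_2\ge\frac12$ and $\chi_D\in\{0,1\}$. On block $b$, control $i$ is*

- *admissible if $\Gamma_{i,b}-L_b\ge-C_2\overline L$,*
- *forbidden if $\chi_D=1$, $b\ge3$ and $i=s_{b-2}\ne s_{b-1}$,*
- *available if it is admissible and not forbidden.*

*Its deadline on block $b$ is the least $m\in\{b,\dots,B\}$ with $P_{i,m}-Q_{i,b-1}>C_2\overline L$, or $\infty$ if there is none.*

> **Algorithm 1 (DNFR).** For $b=1,\dots,B$, let $s_b$ be a control with the earliest deadline among those available on block $b$. Ties are broken arbitrarily.

*Remark 1* The formulation in [7] has three branches, which correspond to the earliest deadline being $b$, a later block, or $\infty$. Its first branch omits the admissibility test, which is automatic for deadline $b$ because $C_2\ge\frac12$. Its third branch breaks ties by the largest $\Gamma_{i,b}$. Every run of that formulation is thus a run of Algorithm 1.

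## 4 Tight Bounds on the Integrality Gap

### 4.1 The Rounding Gap of Dwell Time Next Forced Rounding

**Theorem 1 (Rounding gap without forbidden controls)** *Let $\mathbf a\in A$, $C_1\ge0$, $C_2\ge\kappa$ and $\chi_D=0$. Then Algorithm 1 finds an available control on every block, and its output satisfies $\theta(\mathbf w)\le C_2\overline L$.*

*Proof* Rescale time so that $\overline L=1$, and put $\varepsilon:=1-C_2$. Then $\varepsilon\le\frac1{2n-2}\le\frac1n$.

Since $\sum_i\Gamma_{i,b}=L_b$, some control has $\Gamma_{i,b}-L_b\ge-(1-\frac1n)L_b\ge-C_2$ and is thus available. A deviation decreases only while its control is active, so admissibility gives $\Theta_{i,b}\ge-C_2$ throughout.

By (3.2), it remains to fix $m\in[B]$ and show that $\Theta_{i,m}\le C_2$ for all $i$. For $0\le b\le m$ define

$$
y_{i,b}:=P_{i,m}-Q_{i,b}+\varepsilon,\qquad U_b:=\{i\mid y_{i,b}>1\},\qquad \Phi_b:=\sum_{i\in U_b}y_{i,b}-(\tau_m-\tau_b). \tag{4.1}
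$$

Thus $U_{b-1}$ is the set of controls whose deadline on block $b$ is at most $m$. The increments $P_{i,m}-P_{i,b}$ are nonnegative and sum to $\tau_m-\tau_b$ over all $i$, so

$$
\Phi_b\le\sum_{i\in U_b}(\Theta_{i,b}+\varepsilon). \tag{4.2}
$$

We show by induction that $\Phi_b\le1$. For $b=0$, (4.2) gives $\Phi_0\le|U_0|\,\varepsilon\le1$. For $b\ge1$ there are two cases.

1. **$s_b\in U_{b-1}$.** The term of $s_b$ in (4.1) either decreases by $L_b$ or leaves the sum, and in the latter event the sum loses more than $1\ge L_b$. The other terms are unchanged, and $\tau_m-\tau_b$ decreases by exactly $L_b$. Hence $\Phi_b\le\Phi_{b-1}$.

2. **$s_b\notin U_{b-1}$.** Then $U_b=U_{b-1}$ has at most $n-1$ members. Each has an earlier deadline than $s_b$, so none is available on block $b$. Being inadmissible, each satisfies $\Theta_{i,b}=\Gamma_{i,b}<L_b-C_2\le\varepsilon$. Now (4.2) gives $\Phi_b\le2|U_b|\,\varepsilon\le1$.

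Finally, $\Phi_m\le1$ is a sum of numbers greater than 1, so $U_m$ is empty. This means $\Theta_{i,m}\le1-\varepsilon=C_2$ for all $i$. □

**Theorem 2 (Rounding gap with forbidden controls)** *Let $\mathbf a\in A$, $C_1\ge0$, $C_2=\frac32$ and $\chi_D=1$. Then Algorithm 1 finds an available control on every block, and its output satisfies $\theta(\mathbf w)\le\frac32\overline L$. In particular, $\Gamma_{i,b}\le\frac32\overline L$ whenever $i$ is forbidden on block $b$.*

*Proof* See Appendix A.

### 4.2 Implications for Minimum Up and Down Times

**Corollary 1 (Upper bounds under MDT constraints)** *For every grid, every $\mathbf a\in A$ and all $C_U,C_D\ge0$,*

$$
\theta^\star\le\kappa\big(\max\{C_U,C_D\}+\bar\Delta\big)\qquad\text{and}\qquad\theta^\star\le\tfrac32\big(\max\{C_U,C_D/2\}+\bar\Delta\big).
$$

*Proof* After a switch, the output of Algorithm 1 is constant for a whole block. By (3.1), this block has length at least $C_1$ or ends at $t_f$. The choice $C_1=\max\{C_U,C_D\}$ therefore makes the output feasible. Theorem 1 with $C_2=\kappa$ and (3.1) give the first bound.

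If $\chi_D=1$, a control that is switched off stays inactive for two blocks or until $t_f$. Hence $C_1=\max\{C_U,C_D/2\}$ suffices for feasibility. Theorem 2 and (3.1) give the second bound. □

The first bound is (1.1). The two together contain all cases of [7, Propositions 1 and 3].

### 4.3 Tightness of the Bound

We use the relaxed control of [7, Proposition 2], which also appears in [3, Proposition 3], and place it on equal intervals.

**Proposition 1 (Tightness)** *With feasibility as in Definition 2, the following statements hold.*

1. *On every equidistant grid with $N\ge n-1$, some $\mathbf a\in A$ has $\theta^\star\ge\kappa\bar\Delta$. Thus (1.1) is attained for $C_U=C_D=0$.*
2. *Let $0<\eta<C_U$ and $t_f\ge2C_U(n-1)$. Then some grid and some $\mathbf a\in A$ have $\theta^\star\ge\kappa(C_U+\bar\Delta-\eta)$. Thus (1.1) cannot be improved uniformly over grids if $C_U\ge C_D$.*

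*Proof* For the first statement put $L:=\bar\Delta$. For the second, take a grid with $\bar\Delta=C_U-\eta$ whose first $2(n-1)$ intervals have length $\bar\Delta$, and put $L:=2\bar\Delta=C_U+\bar\Delta-\eta$. In both cases, the times in $[0,(n-1)L)$ at which a feasible $\mathbf w$ switches a control on are at least $L$ apart. So at most $n-1$ controls are active before time $(n-1)L$, and the initial control is active on all of $[0,L)$.

For $i<n$ let $\alpha_i:=\frac1{2n-2}$ on $[0,L)$ and $\alpha_i:=\frac1{n-1}$ afterwards. Let $\alpha_n:=1-\sum_{i<n}\alpha_i$.

If the initial control is some $i<n$, its deviation at time $L$ is $\frac{L}{2n-2}-L=-\kappa L$. Otherwise some $i<n$ is never active before time $(n-1)L$, and its deviation at that time is

$$
\frac{L}{2n-2}+\frac{(n-2)L}{n-1}=\kappa L .
$$

In either case $\theta(\mathbf w)\ge\kappa L$. □

*Remark 2 (The initial control)* The index range of constraint (2.1) in [7] leaves the duration of the initial control free. The tightness proof there, however, keeps this control active for a whole block. Definition 2 follows that proof, and we claim the second statement of Proposition 1 only under this convention.

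All other results hold under both readings. In particular, the first statement with $\bar\Delta\gg C_U,C_D$ shows that the factor $\kappa$ in (1.1) is optimal under either one.

## 5 Conclusions

The bound (1.1) follows from the single invariant $\Phi_b\le1$. Serving a control that is due does not increase $\Phi_b$. Serving any other control shows that the at most $n-1$ due controls contribute at most $2\varepsilon$ each. The resulting condition $2(n-1)\varepsilon\le1$ is exactly $C_2\ge\kappa$, which explains the sharp constant.

## A Proof of Theorem 2

*Proof* Rescale time so that $\overline L=1$. Admissibility gives $\Theta_{i,b}\ge-\frac32$ as before.

We proceed by induction on $m\in[B]$. Assume that $s_1,\dots,s_{m-1}$ have been chosen and that $\Theta_{i,b}\le\frac32$ for all $i$ and all $b<m$. We must show that a control is available on block $m$ and that $\Theta_{i,m}\le\frac32$ for all $i$.

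For $b<m$ we use (4.1) and (4.2) with $\varepsilon=-\frac12$. The sets $U_b$ shrink as $b$ grows, and $U_{m-1}=\{i\mid\Gamma_{i,m}>\frac32\}$.

*Step 1: If $b<m$ and $|U_b|\ge2$, then $\Phi_b\le0$.* We repeat the induction on $b$ from Theorem 1. For $b=0$ the claim follows from (4.2). If $s_b\in U_{b-1}$, then $\Phi_b\le\Phi_{b-1}\le0$, since $|U_{b-1}|\ge2$.

Otherwise no member of $U_b$ is available on block $b$. At most one is forbidden, and it contributes at most $\frac32+\varepsilon=1$ to (4.2). Every other member is inadmissible and contributes less than $2\varepsilon=-1$. There is at least one such member, so $\Phi_b\le0$.

For $b\ge m-2$, two members of $U_b$ would give $\Phi_b>2-(\tau_m-\tau_b)\ge0$. Therefore

$$
|U_b|\le1\qquad\text{for }\max\{0,m-2\}\le b<m. \tag{A.1}
$$

*Step 2: A control $p$ that is forbidden on block $m$ has $\Gamma_{p,m}\le\frac32$.* Otherwise $p\in U_{m-1}\subseteq U_{m-2}$, so $U_{m-2}=\{p\}$ by (A.1). On block $m-1$, the control $p=s_{m-2}$ was not forbidden. It was admissible there because $\Gamma_{p,m-1}\ge\Gamma_{p,m}-1>\frac12$. As the only control with deadline at most $m$, it was chosen. This contradicts $p\ne s_{m-1}$.

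*Step 3: The choice on block $m$.* By Step 2, the values $\Gamma_{i,m}$ of the controls that are not forbidden sum to at least $L_m-\frac32$. This number is negative, so they cannot all be smaller than it. Hence some control is available.

Every $i\notin U_{m-1}$ satisfies $\Theta_{i,m}\le\Gamma_{i,m}\le\frac32$. A control $i\in U_{m-1}$ is admissible, is not forbidden by Step 2, and is the only one with deadline $m$ by (A.1). It is therefore chosen, and $\Theta_{i,m}\le\Theta_{i,m-1}\le\frac32$. This completes the induction, and (3.2) gives the bound. □

## References

1. Angel, O., Holroyd, A.E., Martin, J.B., Propp, J.: Discrete low-discrepancy sequences. arXiv:0910.1077 (2009)
2. Jung, M.: Relaxations and approximations for mixed-integer optimal control. Ph.D. thesis, Universität Heidelberg (2013)
3. Liu, S., Reis, V.: Weighted chairman assignment and flow-time scheduling. In: 17th Innovations in Theoretical Computer Science Conference (ITCS 2026), LIPIcs **362**, 98:1–98:15 (2026). Numbering follows arXiv:2511.18546
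4. Meijer, H.G.: On a distribution problem in finite sets. Indagationes Mathematicae **35**, 9–17 (1973)
5. Sager, S., Jung, M., Kirches, C.: Combinatorial integral approximation. Mathematical Methods of Operations Research **73**(3), 363–380 (2011)
6. Tijdeman, R.: The chairman assignment problem. Discrete Mathematics **32**, 323–330 (1980)
7. Zeile, C., Robuschi, N., Sager, S.: Mixed-integer optimal control under minimum dwell time constraints. Mathematical Programming **188**, 653–694 (2021). DOI 10.1007/s10107-020-01533-x. Numbering follows the authors' manuscript
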